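# Uniform k-Step Recovery by Orthogonal Matching Pursuit Needs Order min(n, k²) Measurements for Every Normalized Dictionary

Claude

*Autonomous unpublished manuscript*

***Abstract*— Orthogonal matching pursuit (OMP) finds every k-sparse representation of a single or multiple measurement vector (MMV), without a wrong selection, when the mutual incoherence M is below 1/(2k−1). In a highly over-complete dictionary, this requires about k² measurements. We prove that no design of the dictionary avoids this cost. For every m × n dictionary with unit-norm atoms, such uniform recovery forces m to be at least a constant times min(n, k²). This holds for any selection norm and any number of measurement vectors. The order is optimal when n is polynomial in k.**

Two relaxations are also analyzed. If M is bounded away from 1, rank-aware selection at rank r needs order min(n, k²/r) measurements. If t < k wrong selections are allowed, n ≥ 3m, and the lower restricted eigenvalue of order k is bounded away from 0, then order k²/((t+1) log n) measurements are needed. Both bounds are attained up to logarithmic factors.

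Keywords: Multiple measurement vector, orthogonal matching pursuit, exact recovery condition, lower bound.

## I. Introduction

Let $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ be a dictionary whose atoms $a_i$ have unit Euclidean norm. This normalization is assumed throughout. In the MMV problem one observes

$$B=AX,\qquad X\in\mathbb R^{n\times L},$$

and knows that $X$ has at most $k$ nonzero rows. Their indices form the *support* of $X$. The case $L=1$ is the single measurement vector (SMV) problem.

Chen and Huo [1] analyzed two methods: minimizing a sum of row norms, and a simultaneous version of OMP called OMPMMV. They showed that both succeed on a support $S$ under Tropp's exact recovery condition (ERC) [2],

$$\max_{j\notin S}\|A_S^+a_j\|_1<1 .$$

The ERC holds for all supports of size $k<(1+1/M)/2$, where $M=\max_{i\ne j}|\langle a_i,a_j\rangle|$. If $n\ge 2m$, this reaches only $k=O(\sqrt m)$. In contrast, $\ell_1$ minimization recovers all $k$-sparse vectors in suitable dictionaries with $m=O(k\log(en/k))$ [3], [4]. Chen and Huo pointed out this gap between their worst-case bounds and the probabilistic theory.

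The loss could come from estimating the ERC through $M$, or from the ERC itself. The ERC is essentially necessary for OMPMMV, so the question concerns the algorithm too. *Is there any dictionary with $m\ll\min(n,k^2)$ in which greedy pursuit finds all $k$-sparse representations without a wrong selection?*

The negative results known to us concern particular dictionaries. Donoho [4] observed the failure of greedy selection in random dictionaries. Rauhut [5] proved a lower bound of order $k^{3/2}$ for random Fourier samples. Mo and Shen [6] constructed a matrix with restricted isometry constant $1/\sqrt k$ on which OMP fails. None of these excludes a well-designed dictionary. On the positive side, $O(k\log n)$ measurements suffice for one fixed signal [7], and for all signals if a constant multiple of $k$ iterations is allowed [8].

We answer the question negatively, and we quantify the two usual remedies.

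1. **Every dictionary.** If OMPMMV recovers every support of size at most $k$ without a wrong selection, then $m=\Omega(\min(n,k^2))$. In particular, $k\le 28\sqrt m+2$ whenever $n\ge3m$ (Theorem 3.3). When $M\to0$ and $n/m\to\infty$, the bound improves to $k\le(1+o(1))\sqrt m$, which is attained over $\mathbb C$.
2. **Using the rank.** Rank-aware pursuits [9]–[11] whose first selection is always correct at rank $r$ need $m=\Omega(\min\{n,(1-M)^2k^2/r\})$ (Theorem 4.2).
3. **Using more iterations.** Let $n\ge 3m$, and let $\eta$ be the lower restricted eigenvalue of order $k$. If OMPMMV never makes more than $t$ wrong selections, then $m(t+1)=\Omega(\eta^4k^2/\log n)$ (Theorem 5.2). For $t<k$, constant $\eta$ and the Euclidean selection norm, this is optimal up to logarithmic factors.

Section II relates OMPMMV to the ERC and recalls two rank bounds. Sections III, IV and V prove the three results in turn. Section VI discusses their scope, and Section VII concludes.

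## II. Greedy Pursuit and the Exact Recovery Condition

### A. Formulation

For an index set $S$, let $A_S$ be the corresponding submatrix and $A_S^+$ its generalized inverse. Let $P_S$ be the orthogonal projector onto its span, and put $\Pi_S=I-P_S$. An unmarked norm is Euclidean for vectors and spectral for matrices.

Fix any norm $\nu$ on $\mathbb R^L$. The algorithm is as follows.

**OMPMMV**

1) Start with $\Gamma=\emptyset$.
2) While $\Pi_\Gamma B\ne0$, add to $\Gamma$ an index $i$ that maximizes $\nu\big((\Pi_\Gamma B)^Ta_i\big)$.
3) Return the coefficients $A_\Gamma^+B$.

Our lower bounds allow the most favorable resolution of ties.

*Definition 2.1:* OMPMMV is *exact of order $k$* on $A$ if, for every $S$ with $|S|\le k$ and almost every $X$ supported on $S$, it selects precisely the indices in $S$.

Almost every such $X$ has the maximal rank $\min(|S|,L)$. The definition therefore asks nothing about degenerate coefficient matrices.

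*Definition 2.2:* The dictionary satisfies $\mathrm{ERC}(k)$ if, for every $S$ with $|S|\le k$, the matrix $A_S$ has full column rank and $\|A_S^+a_j\|_1\le1$ for all $j$.

When $A_S$ has full column rank, the last condition is equivalent to

$$\max_{1\le j\le n}|\langle b,a_j\rangle|=\max_{i\in S}|\langle b,a_i\rangle|\qquad\text{for all }b\in\operatorname{span}A_S. \tag{2.1}$$

Indeed, $\langle b,a_j\rangle=\langle A_S^Tb,A_S^+a_j\rangle$, and $A_S^Tb$ ranges over all of $\mathbb R^{|S|}$.

### B. Necessity of the condition

The next statement is essentially due to Tropp [2] for SMV and to Davies and Eldar [9] for MMV.

*Proposition 2.3:* If OMPMMV is exact of order $k$ on $A$, for some $L$ and some $\nu$, then $A$ satisfies $\mathrm{ERC}(k)$.

*Proof.* Each selected atom has a nonzero correlation with the residual, so it lies outside the span of the earlier ones. Hence $A_S$ has full column rank.

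For almost every $X$ supported on $S$, the maximum of $\nu(B^Ta_i)$ is attained in $S$. By continuity this holds for every such $X$. Taking $X=xe_1^T$ gives (2.1). □

### C. Rank preparation

We will turn the ERC into a matrix of rank at most $m$ that is close to the identity. Two known bounds then apply. The first underlies the Welch bound and the square-root limit on verifiable $\ell_1$ conditions [12].

*Lemma 2.4:* Let $Z$ be a real or complex $N\times N$ matrix of rank at most $m$, with unit diagonal and off-diagonal entries of modulus at most $\varepsilon$. Then

$$N\le m\big(1+(N-1)\varepsilon^2\big),\qquad\text{and so}\qquad \frac1m\le\frac1N+\varepsilon^2 .$$

*Proof.* The modulus of the trace is at most the sum of the singular values. Hence $N^2\le m\|Z\|_F^2\le m(N+N(N-1)\varepsilon^2)$. □

*Lemma 2.5 (Alon [13]):* If in addition $Z$ is real and $N^{-1/2}\le\varepsilon<1/2$, then
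$$m\ge \frac{c_0\log N}{\varepsilon^2\log(1/\varepsilon)},$$
where $c_0>0$ is an absolute constant.

## III. The Square-Root Barrier

### A. Incoherent dictionaries

We begin with a bound that depends on $M$ only through $1-M$. The idea is to approximate one atom by the others, paying a fixed price for each atom used. The optimality conditions for this penalty are familiar from hard thresholding [14]. Here the ERC limits how many atoms the optimum can use.

*Theorem 3.1:* If a real or complex dictionary with $n>m$ satisfies $\mathrm{ERC}(k)$, then

$$(1-M)\,k\le\sqrt{\frac{m(n-1)}{n-m}} .$$

*Proof.* We may assume $M<1$. Fix $j$ and $\lambda>1/k$. Among the sets $S\not\ni j$ with $|S|\le k$, choose one that minimizes

$$\|\Pi_Sa_j\|^2+\lambda^2|S| .$$

Put $c=A_S^+a_j$ and $w_j=\Pi_Sa_j$.

Deleting $i\in S$ increases the first term by at most $\|w_j+c_ia_i\|^2-\|w_j\|^2=|c_i|^2$. Therefore $|c_i|\ge\lambda$ for all $i\in S$. It follows that $\lambda|S|\le\|c\|_1\le1$, so $|S|<k$.

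We may thus add any $i\notin S\cup\{j\}$. Doing so decreases the first term by at least $|\langle w_j,a_i\rangle|^2$. Since $w_j$ is also orthogonal to the atoms of $S$,

$$|\langle w_j,a_i\rangle|\le\lambda\qquad\text{for all } i\ne j .$$

Moreover, $\langle w_j,a_j\rangle=1-\langle A_Sc,a_j\rangle\ge1-M$.

The matrix $(\langle w_j,a_i\rangle)_{j,i}$ has rank at most $m$. Divide each row by its diagonal entry, apply Lemma 2.4 with $\varepsilon=\lambda/(1-M)$, and let $\lambda$ decrease to $1/k$. □

*Remark 3.2:* Over $\mathbb C$ the constant is asymptotically sharp. For large primes $m$, Bourgain et al. [15] construct dictionaries of chirps in $\mathbb C^m$ with $n/m\to\infty$ and $M\le m^{-1/2}$. Their restricted isometry constant $\delta$, at an order larger than $\sqrt m$, tends to zero. For $|S|\le k\le\sqrt m$ and $j\notin S$,
$$\|A_S^+a_j\|_1\le\sqrt k\,\|A_S^+a_j\|\le \frac{kM}{1-\delta}.$$
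Thus $\mathrm{ERC}(k)$ holds for $k=(1-o(1))\sqrt m$. Theorem 3.1 shows that it fails beyond $(1+o(1))\sqrt m$.

### B. Main result

Theorem 3.1 says little when atoms are nearly parallel. Such dictionaries cannot be dismissed. For instance, unit vectors with a common inner product in $(0,1)$ satisfy the ERC at every order, however close that inner product is to $1$.

Two changes remove the dependence on $M$. First, we test against the difference between an atom and its nearest neighbor. Conditioning on a nearest neighbor is also used to avoid condition numbers in [16]. Second, we replace the minimizing set by a random set, chosen as a mixed equilibrium in the sense of Nash.

*Theorem 3.3:* Let a real dictionary satisfy $\mathrm{ERC}(k)$ with $k\ge3$, and put $q=\lfloor(k-1)/2\rfloor$. Then

$$\frac1m\le\frac2n+\frac{64}{q^2}. \tag{3.1}$$

In particular, $n\ge3m$ implies $k\le28\sqrt m+2$. If $k\ge35$ and $n\ge k^2$, then also

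$$m\ge c_1\,\frac{k^2\log n}{\log k}, \tag{3.2}$$

where $c_1>0$ is an absolute constant.

*Proof.* We may assume $n\ge2$.

*Step 1: test vectors.* Order the unordered pairs of indices by $|\langle a_i,a_j\rangle|$, resolving ties in a fixed way. Let $D_i=\{i,l(i)\}$ be the highest pair that contains $i$. Put $M_i=|\langle a_i,a_{l(i)}\rangle|$, and choose a sign $s_i$ with $s_i\langle a_i,a_{l(i)}\rangle=M_i$. Any two atoms are independent, so $M_i<1$. Define

$$\varphi_i=\frac{a_i-s_ia_{l(i)}}{1-M_i}.$$

Then $\langle\varphi_i,a_i\rangle=1$ and $\langle\varphi_i,a_{l(i)}\rangle=-s_i$. By (2.1), $|\langle\varphi_i,a_x\rangle|\le1$ for every index $x$. Combining this with $\|A_S^+a_x\|_1\le1$ gives

$$|\langle\Pi_Sa_x,\varphi_i\rangle|\le2\qquad\text{for all } i,\ x \text{ and } |S|\le k. \tag{3.3}$$

If $|S|\le k$, $j\notin S$ and $l(j)\in S$, then

$$\langle\Pi_Sa_j,\varphi_j\rangle=\frac{1-\langle P_Sa_j,a_j\rangle}{1-M_j}\ge1, \tag{3.4}$$

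because $\langle P_Sa_j,a_j\rangle\le M_j\|A_S^+a_j\|_1\le M_j$.

The graph with edges $D_i$ has no cycle, since the lowest edge of a cycle would be chosen by neither endpoint. It is therefore bipartite. Let $J$ be its larger color class. Then $|J|\ge n/2$, and $l(i)\notin J$ for every $i\in J$.

*Step 2: two inequalities.* Fix $j\in J$ and put $J'=J\setminus\{j\}$. For $I\subset J'$ let

$$S(I)=\{l(j)\}\cup\bigcup_{i\in I}D_i .$$

This set does not contain $j$, and it has at most $k$ elements when $|I|\le q$.

For $|I|<q$, put $w(I)=\Pi_{S(I)}a_j$. For such $I$ and for $i\in J'\setminus I$, put

$$u_i(I)=\sum_{x\in S(I\cup\{i\})\setminus S(I)}|c_x|,\qquad\text{where } c=A^+_{S(I\cup\{i\})}a_j .$$

For $|I|\ge q$, put $w(I)=0$ and $u_i(I)=0$. We claim that every $I\subset J'$ satisfies

$$\sum_{i\in I}u_i(I\setminus\{i\})\le1, \tag{3.5}$$

$$|\langle w(I),\varphi_i\rangle|\le\begin{cases}0,& i\in I,\\ 2u_i(I),& i\in J'\setminus I.\end{cases} \tag{3.6}$$

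In (3.5), the sum vanishes if $|I|>q$. Otherwise its terms are the $\ell_1$ masses of the single vector $A_{S(I)}^+a_j$ on the sets $S(I)\setminus S(I\setminus\{i\})$. These sets are pairwise disjoint, so the ERC gives (3.5).

For (3.6), we may assume $|I|<q$. If $i\in I$, then $\varphi_i\in\operatorname{span}A_{S(I)}$ and the inner product is zero. Otherwise write $S=S(I)$ and $S'=S(I\cup\{i\})$. Applying $\Pi_S$ to $a_j=A_{S'}c+\Pi_{S'}a_j$ gives

$$w(I)=\sum_{x\in S'\setminus S}c_x\,\Pi_Sa_x+\Pi_{S'}a_j .$$

The last term is orthogonal to $\varphi_i$, and (3.3) bounds the others. This proves (3.6).

*Step 3: the random set.* For $\pi\in[0,1]^{J'}$, let $I$ contain each $i$ independently with probability $\pi_i$. Put $U_i(\pi)=\mathbb E\,u_i(I\setminus\{i\})$ and $\lambda=2/q$. The map

$$\pi\mapsto\Big(\min\big\{1,\max\{0,\pi_i+U_i(\pi)-\lambda\}\big\}\Big)_{i\in J'}$$

is continuous, so Brouwer's theorem gives a fixed point. At that point,

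$$\pi_i>0\ \Rightarrow\ U_i\ge\lambda,\qquad\qquad \pi_i<1\ \Rightarrow\ U_i\le\lambda. \tag{3.7}$$

The event $i\in I$ is independent of $I\setminus\{i\}$. Hence (3.7) and (3.5) give

$$\lambda\,\mathbb E|I|\le\sum_i\pi_iU_i=\mathbb E\sum_{i\in I}u_i(I\setminus\{i\})\le1 .$$

By Markov's inequality, $|I|<q$ with probability at least $1/2$. Define $w_j=\mathbb E\,w(I)$. From (3.4), (3.6) and (3.7),

$$\langle w_j,\varphi_j\rangle\ge\frac12,\qquad |\langle w_j,\varphi_i\rangle|\le2(1-\pi_i)U_i\le\frac4q\quad(i\in J').$$

*Step 4: the rank bound.* Carry out Steps 2 and 3 for each $j\in J$. The matrix $(\langle w_j,\varphi_i\rangle)_{j,i\in J}$ has rank at most $m$. After each row is divided by its diagonal entry, Lemma 2.4 applies with $\varepsilon=8/q$. This gives (3.1).

If $n\ge3m$, then (3.1) gives $q\le8\sqrt{3m}$, and $k\le2q+2\le28\sqrt m+2$. If $k\ge35$ and $n\ge k^2$, then $|J|^{-1/2}\le8/q<1/2$, and Lemma 2.5 gives (3.2). □

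### C. The optimal number of measurements

Let $m^*(n,k)$ be the least $m$ for which OMPMMV is exact of order $k$ on some real $m\times n$ dictionary.

*Corollary 3.4:* Fix an integer $d\ge1$. For $3\le k\le n\le k^d$, any $L$ and any $\nu$,

$$m^*(n,k)=\Theta\big(\min(n,k^2)\big),$$

with constants depending only on $d$. For $k\ge35$ and all $n\ge k^2$, the value $m^*(n,k)$ lies between constant multiples of $k^2\log n/\log k$ and $k^2\log n$.

*Proof.* The lower bounds follow from Proposition 2.3 and Theorem 3.3.

For the upper bounds it suffices to have $M\le1/(2k)$, which gives the strict ERC [2]. As in [1], the strict ERC implies exactness. Indeed, a nonzero residual $W$ with columns in $\operatorname{span}A_S$ satisfies $\nu(W^Ta_j)\le\|A_S^+a_j\|_1\max_{i\in S}\nu(W^Ta_i)$, so no $j\notin S$ is selected.

The identity matrix has $m=n$. For a prime $p>d$, DeVore [17] gives $p^{d+1}$ atoms in dimension $p^2$ with $M\le d/p$. We choose $p$ between $2dk$ and $4dk$. Finally, a normalized random sign matrix has $M\le 1/(2k)$ with $m=O(k^2\log n)$, by Hoeffding's inequality. □

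## IV. Rank-Aware Pursuit

### A. Formulation

Chen and Huo showed that the rank of $B$ improves uniqueness. Rank-aware pursuits [9]–[11] were designed to use it in computation. Their first step selects an atom that maximizes $\|P_Ua_i\|$, where $P_U$ projects onto the column space $U$ of $B$.

Kim et al. [11] proved that such a pursuit succeeds if the restricted isometry constant of order $k+1$ is below a small multiple of $\sqrt{r/k}$. Here $X$ has rank $r$, and any $r$ of its nonzero rows are independent. Thus $O(k^2r^{-1}\log n)$ random measurements suffice. We show that the factor $r$ is essentially the whole gain.

### B. Subspace preparation

*Lemma 4.1:* Let $A_S$ have $k$ independent columns, let $r\le k/2$, and let $v\in\operatorname{span}A_S$ be a unit vector. There is an $r$-dimensional subspace $U$ with $v\in U\subset\operatorname{span}A_S$ and

$$\|P_Ua_i\|^2\le\langle v,a_i\rangle^2+36r/k\qquad(i\in S).$$

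*Proof.* We extend $v$ to an orthonormal system, one vector at a time. Let $H$ be the orthogonal complement, within $\operatorname{span}A_S$, of the vectors already chosen. Its dimension $d$ is at least $k/2$.

Let $g$ be standard Gaussian in $H$. Šidák's inequality [18] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $|\langle g,a_i\rangle|\le3$ for all $i\in S$ with probability at least $0.99^k$. The chi-square tail bound gives $\mathbb P(\|g\|^2\le d/2)\le e^{-d/16}<0.97^k$.

Hence some $g$ in all the slabs has $\|g\|^2>k/4$. The next vector $g/\|g\|$ then contributes at most $36/k$ to each $\|P_Ua_i\|^2$. □

### C. Main result

*Theorem 4.2:* Let $1\le r\le k<n$ and $M<1$, and let any $k$ atoms be independent. Suppose that, for every $S$ of size $k$ and almost every $X\in\mathbb R^{n\times r}$ supported on $S$, the first rank-aware selection lies in $S$. Then

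$$\frac1m\le\frac1n+\frac{1000\,r}{(1-M)^2k^2}.$$

*Proof.* Put $\kappa=1-M$. If $r>\kappa k/1000$, the claim follows from $m\ge k$. So assume $r\le\kappa k/1000$, and put $\rho=36r/k$ and $h=\lfloor k/3\rfloor\ge k/4$.

By continuity, for $|S|=k$ and every $r$-dimensional $U\subset\operatorname{span}A_S$, the maximum of $\|P_Ua_i\|$ is attained in $S$.

Fix $j$, and run $3h$ steps of OMP on the vector $a_j$, using only the other atoms. Let $w_s$ be the residual after $s$ steps, and put

$$e_s=\|w_s\|^2=\langle w_s,a_j\rangle,\qquad \mu_s=\max_{i\ne j}|\langle w_s,a_i\rangle| .$$

If $\mu_s=0$, we keep the residual constant afterwards. In all cases $e_s-e_{s+1}\ge\mu_s^2$. We claim that

$$e_s-e_{s'}\le\mu_s+\mu_{s'}+\rho\qquad(0\le s\le s'\le3h). \tag{4.1}$$

Let $b=w_s-w_{s'}$ and $D=e_s-e_{s'}$, so that $D=\|b\|^2=\langle b,a_j\rangle$. We may assume $D>\mu_s+\mu_{s'}$. Extend the indices selected in the first $s'$ steps to a set $S\not\ni j$ of size $k$. Apply Lemma 4.1 to $v=b/\|b\|$. The resulting subspace satisfies

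$$D\le\|P_Ua_j\|^2\le\max_{i\in S}\|P_Ua_i\|^2\le\frac{(\mu_s+\mu_{s'})^2}{D}+\rho ,$$

which proves (4.1).

Next we use a quadratic recursion, as in the convergence theory of greedy algorithms [19], at both ends of the run. Fix $s\le2h$, and put $F_i=e_s-e_i-\mu_s-\rho$ for $2h\le i\le3h$. Then $F_i\le\mu_i\le1$ by (4.1). If $F_{2h}>0$, then $F_{i+1}\ge F_i+F_i^2$, and so $1/F_{i+1}\le1/F_i-1/2$. Since this holds for $h$ steps, $F_{2h}\le2/h$. Therefore

$$H_s:=e_s-e_{2h}-\rho-2/h\le\mu_s\qquad(s\le2h).$$

The sequence $H_s$ is nonincreasing. If $H_h>0$, then $H_{s+1}\le H_s-H_s^2$ for $s<h$, and so $1/H_{s+1}\ge1/H_s+1$. Thus $H_h\le1/h$, and

$$\sum_{h\le s<2h}\mu_s^2\le e_h-e_{2h}\le\rho+3/h .$$

Some $s$ in this range has $\mu_s\le14\sqrt r/k$. For that $s$, (4.1) applied to the times $0$ and $s$ gives

$$\langle w_s,a_j\rangle\ge1-M-\mu_s-\rho\ge0.95\,\kappa .$$

Take one such residual for each $j$, and form its inner products with all atoms. After the rows are normalized, Lemma 2.4 applies with $N=n$ and $\varepsilon=15\sqrt r/(\kappa k)$. □

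## V. Additional Iterations

### A. Rounding preparation

We now let OMPMMV select some atoms outside the support. To force many such selections, we build a sparse signal that imitates a much sparser signal on a disjoint support. The construction uses the Gram–Schmidt walk.

*Lemma 5.1 (Bansal, Dadush, Garg and Lovett [20]):* Let $v_1,\dots,v_N$ have norm at most $1$, and let $\chi^0\in[-1,1]^N$. There is a random $\chi\in\{-1,1\}^N$ such that $Y=\sum_i(\chi_i-\chi^0_i)v_i$ satisfies $\mathbb E\,e^{\langle g,Y\rangle}\le e^{20\|g\|^2}$ for all $g$. In particular, $\mathbb EY=0$.

### B. Lower bound

*Theorem 5.2:* Let $n\ge3m$. Suppose that $\|Ax\|^2\ge\eta\|x\|^2$ for all $k$-sparse $x$, where $\eta>0$. Suppose also that, for every $S$ with $|S|\le k$ and almost every $X$ supported on $S$, OMPMMV selects at most $t$ indices outside $S$. Then, whatever $L$ and $\nu$ are,

$$m(t+1)\ge\frac{\eta^4k^2}{5\cdot10^6\,\ln(6n)} .$$

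*Proof.* Assume that the inequality fails. Put $p=2t+1$ and $u=\lceil64p/\eta^2\rceil$. Since $\eta\le1$ and $k\le m$, we have $p\le m/3$ and $u+p\le66p/\eta^2\le k$.

*Step 1: a signal with two representations.* From a fixed pool of $3m$ indices, choose a uniformly random set $\Omega$ of size $2m$ and one further random index $j$. Let $K$ be the orthogonal projector onto the null space of $A_{\Omega\cup\{j\}}$. Its trace is at least $m+1$, so $\mathbb EK_{jj}>1/2$ by symmetry. Hence $K_{jj}\ge1/4$ with probability at least $1/3$.

In that event, the null vector $Ke_j/K_{jj}$ has $j$th entry $1$ and squared norm at most $4$. It gives $a_j=A_\Omega c^{(j)}$ with $\|c^{(j)}\|^2\le3$. We can therefore fix $\Omega$ and a set $J$ of $p$ such indices outside $\Omega$.

For signs $\sigma_j$, put $y=\sum_{j\in J}\sigma_ja_j$ and $c=\sum_{j\in J}\sigma_jc^{(j)}$. With random signs, $\|y\|^2/p+\|c\|^2/(3p)$ has mean at most $2$. Thus some choice gives

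$$y=A_\Omega c,\qquad\|y\|^2\le2p,\qquad\|c\|_1\le\sqrt{12mp}.$$

*Step 2: rounding.* Put $\tau=\eta^2/23$ and $\theta=\tau/\sqrt{40\ln(6n)}$. For $i\in\Omega$, write $c_i=\theta s_i(n_i+f_i)$, where $s_i$ is a sign, $n_i\ge0$ is an integer, and $0\le f_i<1$. Apply Lemma 5.1 with $v_i=(s_ia_i,1)/\sqrt2$ and $\chi_i^0=2f_i-1$. Define

$$x_i=\theta s_i\big(n_i+(\chi_i+1)/2\big)\quad(i\in\Omega),\qquad x_i=0\quad(i\notin\Omega),$$

and put $b=Ax$ and $\xi=b-y$.

The last coordinate of $Y$ has mean zero, so $\mathbb E\|x\|_1=\|c\|_1$. Hence $\|x\|_1\le3\|c\|_1$ with probability at least $2/3$. The vector $\xi$ is $\theta/\sqrt2$ times the first $m$ coordinates of $Y$. Hence, for each $i$,

$$\mathbb P\big(|\langle\xi,a_i\rangle|>\tau\big)\le2e^{-\tau^2/(40\theta^2)}=\frac1{3n}.$$

Fix an outcome with $\|x\|_1\le3\|c\|_1$ and $\|A^T\xi\|_\infty\le\tau$. Each nonzero entry of $x$ has magnitude at least $\theta$. So its support $S$ is disjoint from $J$ and satisfies

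$$|S|^2\le\frac{108\,mp}{\theta^2}\le\frac{2.3\cdot10^6\,mp\ln(6n)}{\eta^4}\le k^2 .$$

For every $\Gamma$ with $|\Gamma|\le u+p$, we also have

$$\|P_\Gamma\xi\|^2\le\eta^{-1}\|A_\Gamma^T\xi\|^2\le(u+p)\tau^2/\eta\le\eta p/8. \tag{5.1}$$

*Step 3: the run on $b$.* Suppose that some run of OMP on $b$ selects at most $t$ indices of $J$. Let $\Gamma$ be the selected set after fewer than $u$ steps. The vector $\Pi_\Gamma y$ is a combination of the atoms in $\Gamma\cup J$, with at least $p/2$ coefficients equal to $\pm1$. Hence $\|\Pi_\Gamma y\|^2\ge\eta p/2$. By (5.1), applied to $\Gamma\cup J$,

$$\langle y,\Pi_\Gamma b\rangle=\|\Pi_\Gamma y\|^2+\langle\Pi_\Gamma y,\xi\rangle\ge\tfrac12\|\Pi_\Gamma y\|^2\ge\eta p/4 .$$

Some atom of $J$ therefore has correlation at least $\eta/4$ in magnitude with the residual. The run continues, and the next step reduces the squared residual by at least $\eta^2/16$.

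After $u$ steps we obtain $\|P_\Gamma b\|^2\ge4p$. But (5.1) gives $\|P_\Gamma b\|\le\sqrt{2p}+\sqrt{p/8}<2\sqrt p$. So every run on $b$ selects more than $t$ indices of $J$.

*Step 4: passing to MMV.* By hypothesis, there are matrices supported on $S$ that converge to $xe_1^T$ and admit runs with at most $t$ wrong selections. Along a subsequence, these runs select the same indices in the same order. In the limit, each of these indices maximizes the correlation for $b$, and the final residual is zero. Stopping at the first zero residual gives a run on $b$ that contradicts Step 3. □

### C. A matching upper bound

Let $\delta_{2k}$ be the least $\delta$ such that $\|A_\Gamma^TA_\Gamma-I\|\le\delta$ whenever $|\Gamma|\le2k$.

*Proposition 5.3:* Let $0\le t<k$, let $\nu$ be the Euclidean norm, and suppose that

$$\delta_{2k}\le\frac{\sqrt{(t+1)/k}}{23\log_2(8k)} .$$

Then OMPMMV recovers every $X$ with at most $k$ nonzero rows, making at most $t$ wrong selections.

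*Proof.* Suppose that a run makes $t+1$ wrong selections, and stop it there. List the selected atoms in order, followed by the unselected atoms of the support. These $N\le2k$ atoms have a factorization $QR$, where $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Write $R^TR=I+E$, and put $\gamma=3\delta_{2k}\log_2(8k)\le1/4$.

We first recall a perturbation bound for the Cholesky factor (cf. [21]):

$$\|R-I\|\le\gamma,\qquad\|R^{-1}-I\|\le\gamma. \tag{5.2}$$

Let $R_\alpha$ be the Cholesky factor of $I+\alpha E$, for $0\le\alpha\le1$. Differentiation shows that $R_\alpha'R_\alpha^{-1}$ is the upper triangular part of $R_\alpha^{-T}ER_\alpha^{-1}$, with its diagonal halved. A dyadic decomposition into blocks shows that this truncation increases the norm by a factor of at most $\log_2(8k)$. Since $R_\alpha$ and $R_\alpha^{-1}$ have norm at most $\sqrt2$, their derivatives have norm at most $\gamma$. Integration gives (5.2).

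Let $Y=Q^TB$ have rows $y_1,\dots,y_N$. Let $Y_s$ be $Y$ with the rows before $s$ set to zero. At step $s$ the residual is $QY_s$, and the correlations of the listed atoms are the rows of $R^TY_s$. The selected row is $R_{ss}y_s\neq0$, and $R_{ss}\le1$. So every row of $R^TY_s$ has norm at most $\|y_s\|$.

A row of $Y_s$ with norm above $2\|y_s\|$ thus differs from the same row of $R^TY_s$ by at least half its norm. By (5.2), such rows carry at most a fraction $4\gamma^2\le1/4$ of $\|Y_s\|_F^2$. Hence

$$\|Y_s\|_F^2\le\frac43\sum_{i:\ \|y_i\|\le2\|y_s\|}\|y_i\|^2. \tag{5.3}$$

The matrix $R^{-1}Y$ consists of the listed rows of $X$. At a wrong position $s$ its row vanishes, so $y_s$ is row $s$ of $(I-R^{-1})Y$.

For $\ell\in\mathbb Z$, let $W_\ell$ be the set of wrong positions with $2^{\ell-1}<\|y_s\|\le2^\ell$. If it is nonempty, let $s$ be its first element. Triangularity, (5.2) and (5.3) give

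$$4^{\ell-1}|W_\ell|\le\gamma^2\|Y_s\|_F^2\le\frac43\gamma^2\sum_{i:\ \|y_i\|\le2^{\ell+1}}\|y_i\|^2 .$$

For each $i$, the sum of $\|y_i\|^2/4^{\ell}$ over the $\ell$ with $2^{\ell+1}\ge\|y_i\|$ is at most $16/3$. Therefore

$$t+1\le\tfrac{256}{9}\gamma^2N\le\tfrac{512}{529}(t+1),$$

a contradiction. The run thus ends with at most $t$ wrong selections. It returns $X$ because any $2k$ atoms are independent. □

Normalized random sign matrices have $\delta_{2k}\le\delta$ with $m=O(\delta^{-2}k\log n)$ [22]. Proposition 5.3 therefore gives dictionaries with $\eta\ge1/2$, at most $t$ wrong selections, and

$$m(t+1)=O\big(k^2\log^2(2k)\,\log n\big).$$

This matches Theorem 5.2 up to logarithmic factors for all $0\le t<k$.

## VI. Discussion

### A. Comparison between convex relaxation and OMPMMV

In [1] the two methods receive the same guarantee. Their best possible uniform guarantees are very different. With the inner $\ell_1$ norm, the relaxation separates into SMV problems, and $O(k\log(en/k))$ measurements suffice. By Corollary 3.4, exact OMPMMV needs order $\min(n,k^2)$. The pessimism of the bound $(1+1/M)/2$ in the best dictionaries therefore cannot be removed, beyond a constant factor when $n$ is polynomial in $k$, by a sharper estimate of the ERC.

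### B. Other greedy algorithms

Proposition 2.3 uses only the first selection and the independence of any $k$ atoms. Section III thus applies to every method that starts with a most correlated atom and must recover $X$ without selecting a wrong one. Orthogonal least squares and plain thresholding are examples. Methods that can discard atoms are not covered, and CoSaMP [23] does attain $m=O(k\log(en/k))$.

### C. Open questions

For $n$ superpolynomial in $k$, a factor $\log k$ separates the bounds of Corollary 3.4. It comes from Lemma 2.5. We have not removed the factor $1-M$ from Theorem 4.2, or the restricted eigenvalue assumption from Theorem 5.2. We have also not treated selection rules that correlate the residual with a second dictionary.

## VII. Conclusion

For every normalized dictionary, uniform recovery by OMPMMV without a wrong selection needs order $\min(n,k^2)$ measurements. Neither the selection norm nor the number of measurement vectors changes this. Under the conditioning assumptions of Sections IV and V, and up to logarithmic factors, rank-aware selection divides the quadratic cost by the rank, and tolerating $t<k$ wrong selections divides it by $t+1$.

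## References

[1] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[2] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[3] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[4] D. L. Donoho, "For most large underdetermined systems of linear equations the minimal ℓ₁-norm solution is also the sparsest solution," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[5] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, 2008.

[6] Q. Mo and Y. Shen, "A remark on the restricted isometry property in orthogonal matching pursuit," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[7] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inform. Theory*, vol. 53, 2007.

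[8] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[9] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[10] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[11] J. Kim, J. Wang, L. T. Nguyen, and B. Shim, "Joint sparse recovery using signal space matching pursuit," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[12] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via ℓ₁ minimization," *Math. Program.*, vol. 127, 2011.

[13] N. Alon, "Problems and results in extremal combinatorics I," *Discrete Math.*, vol. 273, 2003.

[14] T. Blumensath and M. E. Davies, "Iterative thresholding for sparse approximations," *J. Fourier Anal. Appl.*, vol. 14, 2008.

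[15] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.*, vol. 159, 2011.

[16] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," in *Proc. NeurIPS*, 2020.

[17] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

[18] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[19] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, 1996.

[20] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," *Theory of Computing*, vol. 15, 2019.

[21] Z. Drmač, M. Omladič, and K. Veselić, "On the perturbation of the Cholesky factorization," *SIAM J. Matrix Anal. Appl.*, vol. 15, 1994.

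[22] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[23] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.
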